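# PARALLEL UNMASKING UNDER KNOWN DEPENDENCE: A SQUARE-ROOT LAW FOR VALID GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tokens that are acceptable one at a time can be invalid together when a diffusion language model samples them in the same call. Dependency-aware decoders try to prevent this by choosing what to unmask. We determine, up to logarithmic factors, how much that choice can achieve on an arbitrary task. Take any set of valid length-$n$ sequences over $q$ symbols, and any predictor that stays valid when decoded sequentially. Without dependency information, a valid output with probability $1-\epsilon$ takes $\Theta(n)$ calls in the worst case. An informed decoder that chooses only batch sizes needs $\widetilde\Theta(\min\{n,(qn)^{2/3}\epsilon^{-1/3}\})$ calls. One that also chooses positions needs $\widetilde\Theta(\min\{n,q\sqrt{n/\epsilon}\})$. If all positive token probabilities are at least $\theta$, then $O(q\theta^{-1}\log^3 n)$ expected calls suffice, with no invalid outputs at all. The upper bounds assume no structure in the constraints and no consistency of the predictor, and they never revise a token. The proof shows that the future of a slow run certifies large safe batches in the present. Finally, we show that no comparable speedup holds in total variation.

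## 1 INTRODUCTION

A diffusion language model saves calls by sampling several masked tokens independently from one context (Austin et al., 2021; Sahoo et al., 2024). In a program or a proof, one incompatible pair of tokens spoils the whole output. Feng et al. (2025) showed that random unmasking can need linearly many calls to produce a correct sequence, even on a constant alphabet. Recent decoders therefore test for dependence, estimate it, or learn which positions to reveal (Azangulov et al., 2025; Ringel et al., 2026; Jazbec et al., 2025). If such a decoder knew the dependence perfectly, how many calls would it need?

Existing theory does not answer this for general targets. Random-order guarantees scale with total or dual total correlation, both of which can be linear in $n$ (Chen et al., 2026; Lavenant & Zanella, 2025). Anonymous (2027) finds the exact minimax KL coefficient for batching without dependency information. That work proposes the coefficient as a baseline for measuring what information, position selection, and batch allocation each contribute. For known targets, Wen et al. (2026) and Wu (2026) find sharp round counts on particular families, including $\Theta(\sqrt n)$ for binary one-hot blocks. Speculative samplers handle every distribution in sublinearly many rounds, but they issue many queries per round and discard tokens (Anari et al., 2024; 2025). To our knowledge, no sublinear guarantee covers arbitrary constraints with one call per round and irrevocable tokens.

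Our approach separates likely tokens from rare ones. Call a batch *safe* if every combination of its likely tokens has a valid completion. We draw a random safe batch, which spreads the risk from rare tokens thinly. The difficulty is to show that safe batches are usually large. If the rest of the run has many chances to write the currently likely tokens, then many combinations of them are valid, and a shattering inequality yields large safe batches. So a small batch means that many tokens are near their last chance of being written. No token stays in that state for long.

| Decoder | Failure probability $\epsilon$ | No failure, probabilities $\ge\theta$ |
|---|---|---|
| No dependency information | $n$ | $n$ |
| Informed batch sizes | $(qn)^{2/3}\epsilon^{-1/3}$ | $\sqrt{qn/\theta}$ |
| Informed positions | $q\sqrt{n/\epsilon}$ | $q/\theta$ |

Table 1: **Worst-case calls for a valid output.** Entries are capped at $n$ and hold up to logarithmic factors. The last column counts expected calls and is tight in the range stated in Theorem 4.2.

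The paper makes three contributions.

- **A square-root law for every constraint.** Informed position selection gives valid outputs in $\widetilde O(q\sqrt{n/\epsilon})$ calls. With a constant alphabet and a constant probability floor, polylogarithmically many calls suffice.
- **The separate value of each decision.** Matching lower bounds give exponents $1$, $2/3$, and $1/2$ for blind decoding, informed batch sizes, and informed positions. They also fix the dependence on $q$ and $\epsilon$.
- **The scope of the guarantee.** Predictor mistakes add one explicit term. Validity cannot be strengthened to closeness in total variation, which can take nearly $n$ calls on a known binary target.

## 2 Background and Motivation

**Validity is a different goal from matching a distribution.** A task with a correctness test accepts any output that passes it. Forward KL asks the decoder to cover every mode of the target. Once KL is large, it gives little control over the fraction of outputs that pass. We study that fraction directly. Its complement is the sequence error rate of Feng et al. (2025).

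**A planner chooses positions but not values.** Each batch is fixed before its tokens are drawn, and every drawn token is kept. The planner therefore cannot filter or repair samples. As in Wen et al. (2026), we count model calls and do not charge for planning. Our results describe the best unmasking policy for a frozen predictor.

**Large families contain large free sets.** The Sauer–Shelah lemma says that a family of more than $\sum_{j<d}\binom nj$ binary strings realizes every pattern on some $d$ positions (Sauer, 1972; Shelah, 1972). Those positions can share a call, however correlated they are. On larger alphabets, the relevant symbols can change after every call, and the size of the family no longer identifies a usable batch. Section 3 supplies a replacement.

## 3 From constraints to safe batches

Fix $n\ge2$, an alphabet $\mathcal X$ of size $q\ge2$, and a nonempty set $F\subseteq\mathcal X^n$ of *valid* sequences. Logarithms are natural, and $c,C$ denote positive absolute constants.

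**Contexts and predictors.** A *token* is a pair $(i,a)\in[n]\times\mathcal X$. A *context* $z$ is a set of tokens with distinct positions. It is *feasible* if it extends to a member of $F$. A token $v$ at a masked position is *available* at $z$ if $z\cup\{v\}$ is feasible.

A predictor gives a law $\mu_i(\cdot\mid z)$ for every context $z$ and masked position $i$. It is *sound* if, at feasible contexts, it charges only available tokens. Equivalently, sequential decoding in any order ends in $F$. The exact conditionals of a law supported on $F$ are sound, and they remain so after tempering or truncation. We do not require the predictions to come from a joint law. A predictor has *floor* $\theta$ if all its positive probabilities at feasible contexts are at least $\theta$.

**Three kinds of planner.** At each call, a possibly randomized planner sees the history and the current predictions. It chooses a set $B$ of masked positions, which are then filled independently from $\mu_i(\cdot\mid z)$. An empty batch is allowed and costs a call.

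- A *blind* planner is one rule used for all $(F,\mu)$. This class includes the transcript-adaptive policies of Anonymous (2027).
- A *cut* planner knows $(F,\mu)$. At each call it receives a fresh uniform ranking of the masked positions and must choose a prefix.
- A *position* planner knows $(F,\mu)$ and may choose any set.

Let $K^{\rm blind}$, $K^{\rm cut}$, and $K^{\rm pos}$ be the least call budgets with which each kind of planner outputs a member of $F$ with probability at least $1-\epsilon$, for every $F$ and every sound $\mu$.

**Safe batches.** Fix a threshold $\theta$. At a feasible context $z$, let $H_i=\{a:\mu_i(a\mid z)\ge\theta\}$. Call these tokens *heavy* and the others *light*. We use only thresholds for which every $H_i$ is nonempty. A set $B$ is *safe* if $z\cup y$ is feasible for every $y\in\prod_{i\in B}H_i$. Singletons are safe, and so are subsets of safe sets. For a *rate* $\lambda>0$, define

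$$Z(\lambda)=\sum_{B\text{ safe}}\lambda^{|B|},\qquad \psi=\log Z,\qquad \mathbb P_\lambda(B)=\frac{\lambda^{|B|}}{Z(\lambda)}\quad(B\text{ safe}).\tag{1}$$

A *Gibbs run* with cap $\Lambda\le1$ proceeds in rounds. Round $t$ chooses $\lambda_t\le\Lambda$ from the context $z_t$, draws $B_t\sim\mathbb P_{\lambda_t}$, and fills $B_t$. The run stops when it *fails*, meaning that the context becomes infeasible, or when a prescribed number of positions has been filled.

**Lemma 3.1 (Cost of light tokens).** A Gibbs run from a feasible context with $m$ masked positions fails with probability at most $\Lambda\theta qm$. If the predictor has floor $\theta$, it never fails.

**Lemma 3.2 (Weighted shattering).** Let $z$ be feasible, and let $P$ be a set of masked positions with arbitrary nonempty lists $H_i$. Let $Z_P$ be the sum in Eq. (1) over subsets of $P$ that are safe for these lists. Then, for $\kappa>0$,

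$$\sum_{y}\kappa^{|y|}\le Z_P(\kappa)\prod_{i\in P}\bigl(1+(|H_i|-1)\kappa\bigr),\tag{2}$$

where $y$ ranges over sets of listed tokens such that $z\cup y$ is feasible.

Lemma 3.2 is a weighted version of the classical inequalities of Karpovsky & Milman (1978) and Pajor (1985). The next lemma is the main new tool.

**Exposure.** For the analysis, reveal a round by scanning the masked positions in increasing order. At position $i$, reveal whether $i\in B_t$ and, if so, its token. *Write* that token if it is available given $z_t$ and the tokens already written. The round fails exactly when some drawn token is not written.

Let $\pi_t(i,a)$ be the conditional probability of writing $(i,a)$ when the scan reaches $i$. It is zero once $i$ is filled or the run has stopped. The *exposure* of a token is $A(i,a)=\sum_t\pi_t(i,a)$.

**Lemma 3.3 (Future exposure certifies safe batches).** In the setting of Lemma 3.2, every Gibbs run started at $z$ satisfies

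$$\frac{\log Z_P(\kappa)}{\kappa}\ \ge\ \sum_{i\in P}\Bigl(1-q\Lambda-\sum_{a\in H_i}\Pr[A(i,a)<\kappa]\Bigr).\tag{3}$$

The lists in Eq. (3) need not be the heavy lists of the run. Different symbols of one list may collect their exposure at different times.

## 4 The value of dependency information

**Theorem 4.1 (Three call complexities).** For all $n,q\ge2$ and $0<\epsilon\le1/2$, put

$$T_{\rm cut}=\min\{n,(qn)^{2/3}\epsilon^{-1/3}\},\qquad T_{\rm pos}=\min\{n,q\sqrt{n/\epsilon}\}.$$

Then

$$\boxed{\begin{aligned}cn&\le K^{\rm blind}\le n,\\ c\,T_{\rm cut}&\le K^{\rm cut}\le C\,T_{\rm cut}(\log n)^{2/3}\log(1/\epsilon),\\ \frac{c\,T_{\rm pos}}{\log\min\{q,n\}}&\le K^{\rm pos}\le C\,T_{\rm pos}\log n\,\log(1/\epsilon).\end{aligned}}\tag{4}$$

All lower bounds hold for the exact conditionals of a law with support $F$.

Thus one-hot blocks are, up to logarithms, the hardest binary constraint of all. At fixed $\epsilon$, information gives a polynomial worst-case speedup exactly when $q$ is polynomially smaller than $\sqrt n$. A larger vocabulary can be spelled in bits, and a sound bit-level predictor then needs only $\widetilde O(\sqrt{n\log q/\epsilon})$ calls.

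**Theorem 4.2 (No failures under a probability floor).** For every sound predictor with floor $\theta$, there are planners that always output a member of $F$. Their expected numbers of calls are at most

$$C\,\frac q\theta\log^3n\quad\text{(position)},\qquad C\sqrt{\frac{qn}\theta}\,\log n\quad\text{(cut)}.\tag{5}$$

For $q/n\le\theta\le1/(512q)$, planners that never fail need, in the worst case, at least $cq/(\theta\log q)$ and $c\sqrt{qn/\theta}$ expected calls, respectively. Blind planners need $cn$ for every $\theta\le1/2$.

On a fixed alphabet, then, the square root is caused by rare tokens. Truncating them lets a position planner finish in polylogarithmically many calls, while blind planners remain linear.

**Choosing the rate.** One rule gives all four upper bounds. For a parameter $\eta$, choose in each round

$$\lambda\in\operatorname*{arg\,max}_{0<s\le\Lambda}\ \{\psi'(s)+\eta\log s\}.\tag{6}$$

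Here $\psi'(s)$ is the expected number of positions that could still be added safely to a batch drawn at rate $s$.

**Proposition 4.3 (Halving the masked set).** Let $\ell=\log(3n^2)$, $M\le n$, and $\theta,\Lambda\in(0,1]$. Suppose that

$$\max\{1,2q\Lambda M\}\le\eta\le M/(4\ell).\tag{7}$$

Start at a feasible context with at most $M$ masked positions. Follow Eq. (6) until the run fails or at most $M/2$ positions are masked. The expected number of rounds is at most

$$\frac{30}{\Lambda}+\frac{47\,qM\ell}{\eta\theta}.\tag{8}$$

In every round, a set containing each masked position independently with probability $\lambda/(1+\lambda)$ is safe with probability at least $e^{-\Lambda\eta\ell}$.

**Why slow rounds are few.** If Eq. (6) selects a rate well below $\Lambda$, then safe sets are scarce at a slightly larger rate. By Lemma 3.3, many heavy tokens have little exposure left. Being heavy, they spend about a $\theta$ fraction of that remainder now. Each token can do so only $O(\ell/\theta)$ times.

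**Why the exponents differ.** A position planner samples $\mathbb P_\lambda$ directly and can take $\eta\approx M$. A cut planner waits for a safe random prefix, which requires $\eta\approx1/\Lambda$. With $\Lambda\approx1/K$, Eq. (8) calls for $\theta\approx q/K$ in the first case and $\theta\approx qn/K^2$ in the second. Lemma 3.1 then gives failure probabilities of about $q^2n/K^2$ and $q^2n^2/K^3$. The cut planner needs only a rate and one safety test per call.

**Why the bounds are sharp.** In the hard target, every two positions of a block conflict through a pair of rare symbols. A decoder with too few calls must place many such pairs in common batches. Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds.

## 5 Learned predictors and output distributions

### 5.1 Predictors that make mistakes

Let $\widehat\mu$ be any predictor. Let $\delta_i(z)$ be the probability that it assigns to unavailable tokens at position $i$. Obtain a sound $\mu$ by conditioning on availability, using any available token if $\delta_i(z)=1$.

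**Corollary 5.1 (Batching error and predictor error).** The informed planners of Theorem 4.1 for $\mu$, when run with $\widehat\mu$, satisfy

$$\Pr[\text{invalid output}]\le\epsilon+\mathbb E\sum_t\sum_{i\in B_t}\delta_i(z_t),\tag{9}$$

where the expectation is over the $\mu$-run, stopped at failure.

Indeed, couple each pair of draws so that they differ with probability $\delta_i(z_t)$, and apply a union bound. Sequential decoding pays the same kind of term at the contexts it visits.

### 5.2 The speedup does not extend to total variation

**Theorem 5.2 (A known target that is hard to sample).** For all large $n$ there is a law $p$ on $\{0,1\}^n$ with the following property. Every randomized position planner that uses the exact conditionals of $p$ and at most $K$ calls has an output law $\widehat p$ with

$$\mathrm{TV}(p,\widehat p)\ge\frac12-\frac{CK\log^3n}{n}.\tag{10}$$

The target mixes random codes of many sizes. Each code can be entered only during its own short window of reveals, and a fast decoder skips most windows. Two earlier results are close. Wen et al. (2026) prove an $n/\log n$ bound in KL for deterministic rules on a binary codebook mixture. Chen & Wang (2026) use the narrow window of a random code against algorithms that do not know the target. Theorem 5.2 covers planners that are both informed and randomized. Its proof is in Appendix D.

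## 6 Conclusion

On a fixed alphabet, the linear cost of correct parallel generation comes from not knowing the dependence. With that knowledge, batch sizes alone reduce the cost to about $n^{2/3}$ calls, and position selection reduces it to about $\sqrt n$. Both exponents are optimal. The planners here are information-theoretic, and testing safety may take exponential time. It remains open which constraint classes admit efficient or learnable planners with the same call counts.

## A SAFE BATCHES AND EXPOSURE

Let $r_t(i)$ be the conditional probability that $i\in B_t$ when the scan reaches $i$. Deleting $i$ from a safe set keeps it safe and divides its weight by $\lambda_t$. Hence

$$r_t(i)\le\lambda_t,\qquad \pi_t(i,a)=r_t(i)\,\mu_i(a\mid z_t)\,\mathbf 1\{(i,a)\text{ is available when }i\text{ is scanned}\}.\tag{11}$$

### A.1 PROOF OF LEMMA 3.1

Fix a round with context $z$. A set $y$ of tokens on a safe set of positions is drawn with probability

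$$P(y)=\frac{\lambda^{|y|}}{Z(\lambda)}\prod_{(i,a)\in y}\mu_i(a\mid z).$$

Order the tokens of $y$ with heavy tokens first and light tokens second, each by position. Let $y^*$ be the longest prefix such that $z\cup y^*$ is feasible. By safety, $y^*$ contains all heavy tokens of $y$. This proves the claim for a floor.

Call a token *lost under $y$* if it has positive probability at $z$ but is not available at $z\cup y^*$. Suppose that $y$ fails. Let $v$ be the first token after $y^*$, and put $y'=y\setminus\{v\}$. Since $v$ is light, $P(y)\le\Lambda\theta P(y')$. Since $y^*$ is a feasible prefix of $y'$, the token $v$ is lost under $y'$. The map $y\mapsto(y',v)$ is injective, so

$$\Pr[\text{the round fails}]\le\Lambda\theta\;\mathbb E\,\#\{\text{tokens lost in the round}\}.$$

If the run continues, its next context is $z\cup y^*$, and a lost token never has positive probability again. At most $qm$ tokens are therefore lost in the whole run. Sum over rounds. □

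### A.2 PROOF OF LEMMA 3.2

We prove Eq. (2) for any family $\Sigma$, possibly empty, of partial assignments from the lists that is closed under taking subsets. Here $B$ is safe when $\prod_{i\in B}H_i\subseteq\Sigma$. Use induction on $|P|$. For $P=\emptyset$ the two sides agree.

Fix $i\in P$. Let $\Sigma_*$ consist of the members of $\Sigma$ that avoid position $i$, and let $\Sigma_a=\{y\in\Sigma_*:y\cup\{(i,a)\}\in\Sigma\}$. Then

$$\sum_{y\in\Sigma}\kappa^{|y|}=\sum_{y\in\Sigma_*}\kappa^{|y|}+\kappa\sum_{a\in H_i}\sum_{y\in\Sigma_a}\kappa^{|y|}.$$

Apply the induction hypothesis to each family on the right. For $B\subseteq P\setminus\{i\}$, let $s_*$ and $s_a$ indicate that $B$ is safe for $\Sigma_*$ and $\Sigma_a$. Since $s_a\le s_*$,

$$s_*+\kappa\sum_{a\in H_i}s_a\le\bigl(1+(|H_i|-1)\kappa\bigr)\bigl(s_*+\kappa\min_a s_a\bigr).$$

For $\Sigma$, the indicator $s_*$ says that $B$ is safe, and $\min_a s_a$ says that $B\cup\{i\}$ is safe. Multiply by $\kappa^{|B|}$ and sum over $B$. □

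### A.3 PROOF OF LEMMA 3.3

For a feasible context $x$ and nonnegative token weights $u$, define

$$\Xi(x,u)=\sum_y\prod_{v\in y}u_v,$$

where $y$ ranges over partial assignments to masked positions such that $x\cup y$ is feasible. The empty assignment gives $\Xi\ge1$.

Start with weight $\kappa$ on the listed tokens of $P$ and weight zero elsewhere. Consider one step of the scan, at position $i$, with written context $x$. Abbreviate $\pi_a=\pi_t(i,a)$ and $r=\sum_a\pi_a\le\Lambda$. During this step, lower each weight $u_{(i,a)}$ by $d_a=\min\{u_{(i,a)},\pi_a\}$.

Put $\Xi=\Xi(x,u)$. For available $(i,a)$, put $\Xi_a=\Xi(x\cup\{(i,a)\},u)$. Then $\Xi_a\le\Xi$, and $\Xi_a$ does not depend on the weights at $i$. The new value $\Xi'$ equals $\Xi_a$ if $(i,a)$ is written. It equals $\Xi-\sum_ad_a\Xi_a$ if nothing is written. Therefore

$$\mathbb E\,\Xi'=(1-r)\Xi+\sum_a\bigl(\pi_a-(1-r)d_a\bigr)\Xi_a\le\Xi\Bigl(1-(1-\Lambda)\sum_ad_a\Bigr),$$

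because the coefficients of the $\Xi_a$ are nonnegative.

It follows that $\Xi\cdot\exp\bigl((1-\Lambda)\cdot\text{total weight removed}\bigr)$ is a supermartingale. Over the run, a listed token $v$ loses weight $\min\{\kappa,A(v)\}$. Using $\Xi\ge1$, monotone convergence, and Jensen's inequality, the initial value $\Xi_0$ satisfies

$$\log\Xi_0\ge(1-\Lambda)\sum_v\mathbb E\min\{\kappa,A(v)\}\ge\kappa\sum_{i\in P}\sum_{a\in H_i}\bigl(1-\Lambda-\Pr[A(i,a)<\kappa]\bigr).$$

Lemma 3.2 gives $\log Z_P(\kappa)\ge\log\Xi_0-\kappa\sum_{i\in P}(|H_i|-1)$. Together with $|H_i|\le q$, these bounds prove Eq. (3). □

## B THE UPPER BOUNDS

### B.1 PROOF OF PROPOSITION 4.3

**Properties of the rate.** Consider a round with $m$ masked positions, so $M/2<m\le M$. Differentiating Eq. (1) gives

$$\psi'(s)=\frac{\mathbb E_s|B|}{s}=\mathbb E_s\,\#\{i\notin B:B\cup\{i\}\text{ is safe}\}\le m.\tag{12}$$

The maximum in Eq. (6) is thus attained. The empty batch alone gives $\psi'(s)\ge m(1+s)^{-m}\ge m-sm^2$. At $\lambda_0=\Lambda/n^2$ we therefore have $\psi'(\lambda_0)\ge m-1\ge m-\eta$. Comparing $\lambda$ with $\lambda_0$ in Eq. (6) yields $\psi'(\lambda)+\eta\log(\lambda/\lambda_0)\ge m-\eta$. Consequently

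$$\lambda\ge\lambda_0/e,\qquad \psi'(\lambda)\ge m-\eta\ell\ge M/4.\tag{13}$$

**Safety of an independent set.** Let $Q$ be the product law in the proposition. Then $\mathbb P_\lambda=Q(\cdot\mid\text{safe})$, so $-\log Q(\text{safe})=D_{\rm KL}(\mathbb P_\lambda\|Q)$. We use tensorization of relative entropy (Boucheron et al., 2013, Chapter 4): for any law $P$ and product law $Q$,

$$D_{\rm KL}(P\|Q)\le\sum_i\mathbb E_PD_{\rm KL}(P_{i\mid -i}\|Q_i).$$

For $P=\mathbb P_\lambda$, the $i$th divergence is zero if $B\cup\{i\}$ is safe and $\log(1+\lambda)$ otherwise. By Eqs. (12) and (13), the sum is at most $\lambda(m-\psi'(\lambda))\le\Lambda\eta\ell$.

**Fast rounds.** Put $\kappa_t=e^2\lambda_t$. Call round $t$ *fast* if $\kappa_t>\Lambda$ and *slow* otherwise. By Eq. (13), a fast round has expected batch size at least $\Lambda M/(4e^2)$. The batches are disjoint, so the expected number of fast rounds is at most $4e^2/\Lambda\le30/\Lambda$.

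**Slow rounds have many nearly exhausted tokens.** Fix a slow round $t$, and omit the index $t$ from $\lambda,\kappa,\psi$, and the lists. For $s\le\kappa$, Eq. (6) gives $\psi'(s)\le\psi'(\lambda)+\eta\log(\lambda/s)$. Integrating over $(0,\kappa]$, with $\psi(0)=0$, gives

$$\psi(\kappa)/\kappa\le\psi'(\lambda)-\eta.\tag{14}$$

Let $A_{>t}=\sum_{s>t}\pi_s$. Conditional on everything through the end of round $t$, define

$$b_i=\sum_{a\in H_i}\Pr[A_{>t}(i,a)<\kappa],\qquad P=\{i:b_i<1\},$$

where $i$ ranges over the positions masked at $z_t$. Positions filled in round $t$ are not in $P$, and $P$ is empty if the run has stopped.

If $P$ is nonempty, apply Lemma 3.3 at $z_{t+1}$ with the lists of round $t$. For fixed lists, a set that is safe at $z_{t+1}$ is also safe at $z_t$. Since $0\le r_t(i)/\lambda\le1$, we obtain

$$\frac{\psi(\kappa)}\kappa\ge\sum_{i\in P}(1-b_i)-q\Lambda M\ge\sum_i\frac{r_t(i)}\lambda(1-b_i)-q\Lambda M.$$

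This also holds when $P$ is empty. Now take the expectation $\mathbb E_t$ given the history before round $t$. We have $\mathbb E_t\sum_ir_t(i)=\lambda\psi'(\lambda)$, so Eqs. (7) and (14) give

$$\mathbb E_t\sum_i\sum_{a\in H_i}\frac{r_t(i)}{\lambda_t}\,\mathbf 1\{A_{>t}(i,a)<\kappa_t\}\ \ge\ \eta-q\Lambda M\ \ge\ \frac\eta2.\tag{15}$$

**Each token is counted rarely.** Fix a token $v=(i,a)$ and a realization of the run. We sum its contributions to Eq. (15) over the slow rounds.

There is at most one round in which $v$ is heavy at the start but unavailable when scanned. That round contributes at most $1$. In every other contributing round, Eq. (11) gives

$$\frac{r_t(i)}{\lambda_t}\le\frac{e^2}{\theta}\cdot\frac{\pi_t(v)}{\kappa_t}.$$

The intervals $[A_{>t}(v),A_{>t}(v)+\pi_t(v))$ are disjoint. In a contributing round, every point $s$ of the interval satisfies $s\le2\kappa_t\le2\Lambda$. Since $\kappa_t\ge\lambda_0$, it also satisfies $s+\lambda_0\le3\kappa_t$. Summing over these rounds,

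$$\sum_t\frac{\pi_t(v)}{\kappa_t}\le\int_0^{2\Lambda}\frac{3\,ds}{s+\lambda_0}=3\log(1+2n^2)\le3\ell.$$

Each of the at most $qM$ tokens thus contributes at most $1+3e^2\ell/\theta$. By Eq. (15), the expected number of slow rounds is at most

$$\frac{2qM}{\eta}\Bigl(1+\frac{3e^2\ell}\theta\Bigr)\le\frac{47\,qM\ell}{\eta\theta}.\qquad\square$$

### B.2 ASSEMBLING THE PLANNERS

Stage $j\ge0$ applies while the number of masked positions lies in $(M/2,M]$, where $M=n2^{-j}$. Given $\theta$, use the following parameters.

| Planner | $T$ | $\Lambda$ | $\eta$ |
|---|---|---|---|
| Position | $q\ell^2/\theta$ | $1/(8T)$ | $M/(4\ell)$ |
| Cut | $\ell\sqrt{qM/\theta}$ | $1/T$ | $T/\ell$ |

If $M<4T$, use singleton batches. This takes fewer than $4T$ calls and cannot fail.

Otherwise, use Proposition 4.3. We check Eq. (7) for $\theta\le1$. In both rows $T\ge\ell\ge2$ and $M\ge4T$, so $1\le\eta\le M/(4\ell)$. The quantity $2q\Lambda M$ equals $\theta\eta/\ell$ in the first row and $2\theta\eta/\ell$ in the second, so it is at most $\eta$. Eq. (8) gives $428T$ and $77T$ expected rounds, respectively.

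The position planner draws from $\mathbb P_\lambda$ directly. The cut planner draws $b\sim\mathrm{Bin}(m,\lambda/(1+\lambda))$. It takes the first $b$ ranked positions if they form a safe set, and otherwise takes the empty prefix and tries again. An accepted prefix has law $\mathbb P_\lambda$. Since $\Lambda\eta\ell=1$, a round costs at most $e$ calls in expectation.

For either planner, a stage thus costs at most $428T$ expected calls. By Lemma 3.1, it fails with probability at most $\theta qM/T$.

**Upper bounds in Theorem 4.2.** Take $\theta$ to be the floor. No stage fails, and summing $T$ over the $O(\log n)$ stages gives Eq. (5).

**Upper bounds in Theorem 4.1.** Let $\epsilon_j=\epsilon2^{-j/2}/8$, so that $\sum_j\epsilon_j<\epsilon/2$. In stage $j$, choose $\theta$ to satisfy $\theta qM/T=\epsilon_j$. This gives

$$T_j=q\ell\sqrt{M/\epsilon_j}\quad\text{(position)},\qquad T_j=(qM\ell)^{2/3}\epsilon_j^{-1/3}\quad\text{(cut)}.$$

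Whenever $M\ge4T_j$, we have $q\theta=\epsilon_jT_j/M<1$, so all heavy lists are nonempty. In both cases $T_j$ decreases geometrically in $j$.

From any feasible context, the expected number of calls until completion or failure is therefore at most $\bar K=CT_0$. Each decision depends only on the current context and fresh randomness. By repeated use of Markov's inequality, the planner is still running after $k\lceil2\bar K\rceil$ calls with probability at most $2^{-k}$. Take $k=\lceil\log_2(2/\epsilon)\rceil$, and fill any remaining positions in one last call. The output is invalid with probability at most $\epsilon$. Singleton decoding gives the bound $n$ for all three kinds of planner. □

## C THE LOWER BOUNDS

### C.1 BLIND PLANNERS

Hidden matchings are a standard obstruction; see, for example, Kawata et al. (2026). Assume $n$ is even, fixing one position otherwise. Draw a uniform perfect matching, and let the target be uniform on the binary strings that agree on each matched pair. Its conditionals have floor $1/2$.

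Tell the planner the partner of every filled position. This determines all predictions. Call a position *untouched* if it and its partner are both masked. Given the history, the matching on untouched positions is uniform.

Suppose a batch contains $b$ untouched positions, and expose their partners one pair at a time. After $j$ pairs, the next pair lies inside the batch with probability at least $(b-1-2j)_+/n$. Its bits then disagree with probability $1/2$. Since $\sum_{j\ge0}(b-1-2j)_+\ge(b^2-1)/4$, the context stays feasible with probability at most $\exp(-(b^2-1)/(8n))$.

Hence $\mathbf 1\{\text{feasible}\}\exp\bigl(\sum_t(b_t^2-1)/(8n)\bigr)$ is a supermartingale. A completed run has $\sum_tb_t\ge n/2$. By Cauchy–Schwarz,

$$\Pr[\text{valid output within }K\text{ calls}]\le\exp\Bigl(-\frac n{32K}+\frac K{8n}\Bigr).$$

This is below $1/2$ for $K\le n/32$, so the same holds for some fixed matching. Markov's inequality gives the claim for expected calls. □

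### C.2 A TARGET WITH MANY RARE CONFLICTS

This construction extends the idea behind the one-hot blocks of Wen et al. (2026) to use the whole alphabet. Choose integers $1\le g\le\min\{q-1,\Delta\}$ with $L=g\Delta\le n$. Form $\lfloor n/L\rfloor$ blocks, each made of $g$ groups of $\Delta$ positions. These contain $n'\ge n/2$ *active* positions. Fix all other positions to $0$.

An active position in group $s$ holds either $0$ or a symbol $t\in[g]$. We read the latter as an *arrow* $s\to t$ within its block. A sequence is valid if no two distinct positions of a block hold opposite arrows $s\to t$ and $t\to s$. The case $s=t$, a *loop*, is included. On valid sequences let

$$p(x)\propto\nu^{\#\text{arrows}},\qquad \nu=\frac1{128\Delta}.$$

Erasing an arrow preserves validity. So for a masked position $i$ in group $s$,

$$p(X_i=t\mid z)=\nu\,p(X_i=0,\text{ no other position holds }t\to s\mid z)\le\nu.$$

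If $(i,t)$ is available, a union bound then gives

$$p(X_i=t\mid z)\ge\nu(1-g\nu-\Delta\nu)\ge\tfrac{63}{64}\nu.\tag{16}$$

The symbol $0$ has probability at least $1-g\nu$, so the conditionals have floor $\nu/2$.

Stop a planner at failure or after $K$ calls. Positions are chosen before their values, so any $k$ prescribed arrows at distinct positions are all drawn with probability at most $\nu^k$.

Two distinct positions of a block form a *dead* pair if the context has an arrow between their groups, in either direction. Two masked positions of a block that are not dead form a *live* pair. By Eq. (16), a live pair inside one batch draws opposite arrows with probability at least $\nu^2/2$.

In each batch choose a largest family of disjoint live pairs, and let $N$ be their total number. Let $V$ be the event of a valid output within $K$ calls. Reveal the chosen pairs one at a time until the first conflict. On $V$, all $N$ pairs are revealed. Summing the conditional probabilities of conflict gives

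$$\Pr[\text{failure}]\ge\frac{\nu^2}2\,\mathbb E[N\mathbf 1_V].\tag{17}$$

**Lemma C.1 (Live pairs cannot be avoided).** Suppose $\Pr[V]\ge1/2$.

(a) A position planner with $K\le L/(8(\log_2g+3))$ fails with probability at least $2^{-19}n/\Delta^2$.

(b) If $L\ge4$ and $n\ge32$, a cut planner with $K\le c\sqrt{nL}$ fails with probability at least $c_0\sqrt{ng}\,\Delta^{-3/2}$, for an absolute constant $c_0>0$.

*Proof of (a).* In each block, join two distinct groups if the final context has an arrow between them. Let $\omega$ be the clique number of this graph. Distinct edges need distinct positions, so

$$\Pr[\omega\ge h]\le g^h(2\Delta\nu)^{\binom h2}=(g\,8^{-(h-1)})^h.$$

This is at most $2^{-h}$ for $h\ge\log_2g+2$, and hence $\mathbb E\,\omega\le\log_2g+3$. Let $J$ count the positions whose group ends with a loop. Then $\mathbb EJ\le n'\Delta\nu=n'/128$.

Within one batch and one block, the positions outside the chosen pairs are pairwise dead. Those not counted by $J$ lie in distinct groups that form a clique. So on $V$,

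$$2N\ge n'-J-K\sum_{\text{blocks}}\omega.$$

Thus $2\,\mathbb E[N\mathbf 1_V]\ge n'(1/2-1/128-1/8)\ge n/8$. Apply Eq. (17).

*Proof of (b).* The expected final number of dead pairs is at most $2\Delta\nu\cdot n'L/2=n'L/128$. Let $G$ be the event that $V$ holds and this number is at most $n'L/32$. Then $\Pr[G]\ge1/4$.

At each call, split the ranking of active masked positions into consecutive chunks of size $w=2\lceil\sqrt{n'/L}\rceil\le4\sqrt{n'/L}\le n'/2$. For a given chunk, let $R$ be the set of active masked positions not in earlier chunks. Call the chunk *eligible* if $|R|\ge n'/2$ and the pre-call context has at most $n'L/32$ dead pairs.

Given the earlier chunks, an eligible chunk is a uniform $w$-subset of $R$. By convexity, $R$ has at least $\frac{|R|}2(|R|L/n'-1)\ge n'L/16$ same-block pairs. At least $n'L/32$ of them are live. The number $Y$ of live pairs in the chunk therefore satisfies

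$$\mathbb EY\ge\frac{n'L}{32}\cdot\frac{w(w-1)}{n'^2}\ge\frac1{16}.$$

Each live pair meets fewer than $2L$ others, and the inclusion events of disjoint pairs are negatively correlated. So

$$\mathbb EY^2\le\Bigl(1+\frac{2Lw}{|R|}\Bigr)\mathbb EY+(\mathbb EY)^2\le17\,\mathbb EY+(\mathbb EY)^2.$$

It follows that $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge\beta:=1/273$.

The planner chooses its cut after seeing the ranking, so we need a bound for all prefixes at once. Let $S_j$ count the chunks containing a live pair among the first $j$ eligible chunks of a call. Put $D=\max_{j\ge0}(\beta j/2-S_j)$. The process $2^{-S_j}(1-\beta/2)^{-j}$ is a supermartingale and is at least $2^{\beta j/2-S_j}$. Hence $\Pr[D\ge x]\le2^{-x}$ and $\mathbb ED\le2$.

On $G$, the first $\lceil n'/2\rceil$ active positions to be filled lie in eligible chunks. Each call cuts through at most one chunk. At least $n'/(2w)-K$ eligible chunks are therefore taken whole, and

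$$\mathbb E[N\mathbf 1_V]\ge\frac\beta8\Bigl(\frac{\sqrt{n'L}}8-K\Bigr)-2K.$$

For a small enough $c$, this is at least a constant times $\sqrt{nL}$. Apply Eq. (17). □

### C.3 CHOICE OF PARAMETERS

We may assume that $n$ exceeds any fixed constant, since at least one call is always needed.

**Position planners in Theorem 4.1.** Take

$$\Delta=\min\{n,\lfloor2^{-10}\sqrt{n/\epsilon}\rfloor\},\qquad g=\min\{q-1,\Delta,\lfloor n/\Delta\rfloor\}.$$

The failure bound in Lemma C.1(a) is at least $2\epsilon$. Each of $(q-1)\Delta$, $\Delta^2$, and $\Delta\lfloor n/\Delta\rfloor$ is at least $cT_{\rm pos}$. So $L\ge cT_{\rm pos}$, and the claim follows.

**Cut planners in Theorem 4.1.** Fix $\gamma\in(0,1]$ with $\gamma^{3/2}<c_0$. Take

$$g=\min\{q-1,\lfloor\gamma^{3/2}\sqrt n\rfloor\},\qquad \Delta=\bigl\lfloor\min\{n/g,\ \gamma(ng/\epsilon^2)^{1/3}\}\bigr\rfloor.$$

Since $g^2\le\gamma^3n$, we have $g\le\Delta$. The failure bound in Lemma C.1(b) is at least $c_0\gamma^{-3/2}\epsilon>\epsilon$. Also $\sqrt{nL}$ is at least a constant times $\min\{n,(ng)^{2/3}\epsilon^{-1/3}\}$, which is at least $cT_{\rm cut}$.

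**Theorem 4.2.** Take $g=q-1$ and $\Delta=\lfloor1/(256\theta)\rfloor\ge2q$. Then $cq/\theta\le L\le n$, and the conditionals have floor $\theta$. Suppose a planner never fails, and let $K$ be twice its expected number of calls, rounded down. Then $\Pr[V]\ge1/2$. So $K$ must exceed the corresponding threshold in Lemma C.1. □

## D PROOF OF THEOREM 5.2

**The target.** Let $I=[n/4,n/2]\cap\mathbb Z$ and $d=\lceil4\log_2n\rceil$, with $n$ large enough that $d\le n/4$. For $k\in I$, let $\mathcal C_k$ be a list of $2^k$ independent uniform binary strings. Put

$$W_k(z)=2^{|z|-k}\,\#\{x\in\mathcal C_k:x\text{ extends }z\}.$$

If $|z|\le k-d$, the count is binomial with mean at least $n^4$. By Chernoff's bound, $|W_k(z)-1|>1/n$ has probability at most $2e^{-n^2/3}$. There are at most $n3^n$ pairs $(k,z)$, so we can fix codes with

$$|W_k(z)-1|\le1/n\qquad\text{whenever }|z|\le k-d.\tag{18}$$

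With probability $1/2$, the target $p$ outputs a uniform string. Otherwise it outputs a uniform member of $\mathcal C_k$ for a uniform $k\in I$. Thus $p(z)=2^{-|z|-1}(1+|I|^{-1}\sum_kW_k(z))$, and the union of the codes has probability at least $1/2$.

**Nearly fair predictions.** Define $u(z)=|I|^{-1}\sum_{k\le|z|+d}W_k(z)$. Adding a token at most doubles each $W_k$. For $k>|z|+d$, it changes $W_k$ by at most $2/n$, by Eq. (18). Hence

$$p(X_i=a\mid z)\le\tfrac12\bigl(1+u(z)+2/n\bigr).$$

Consider a modified run that uses fair coins at any call with $u(z)>1/d$. In this run, every token has conditional probability at most $(1+2/d)/2$.

Reveal its tokens one at a time, giving contexts $z_0,\dots,z_n$ with $|z_s|=s$. Let $\mathcal G_s$ record the first $s$ tokens and the batches chosen up to and including the one that contains token $s+1$. The two one-token extensions of a context at a given position have average value $W_k(z)$. So

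$$\mathbb E[W_k(z_{s+1})\mid\mathcal G_s]\le(1+2/d)\,W_k(z_s).$$

Since $W_k(z_{k-d})\le2$, the maximal inequality for nonnegative supermartingales gives

$$\Pr\Bigl[\max_{|s-k|\le d}W_k(z_s)\ge h\ \Big|\ \mathcal G_{k-d}\Bigr]\le\frac{2e^4}h.\tag{19}$$

**The run misses every code.** If $W_k(z_{k+d})$ is positive, it is at least $2^d\ge n^4$. By Eq. (19), with probability $1-O(n^{-3})$ we have $W_k(z_{k+d})=0$ for all $k$.

Call $k$ *touched* if some call is made at a context whose size lies in $[k-d,k+d]$. This event is $\mathcal G_{k-d}$-measurable, because the size of the current batch is already known. At most $(2d+1)K$ indices are touched. Apply Eq. (19) with $h=|I|/(d(2d+1))$. With probability $1-O(Kd^3/n)$, no touched $k$ has $W_k\ge h$ within its window.

Suppose both events hold, and consider a call at a context of size $s$. The terms of $u(z_s)$ with $k<s-d$ vanish. The other terms, at most $2d+1$ of them, have touched indices. So $u(z_s)\le1/d$ at every call. The modified run then agrees with the true run under the natural coupling, and its output lies in no code.

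The true output therefore lies in the union of the codes with probability $O(K\log^3n/n)$. This proves Eq. (10). □
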